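# Anatomy of the polynomial chase: bounded width and an exponential gap between chase strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Chase variants are usually compared by the sets of tuple generating dependencies (tgd's) on which they terminate. We compare them by the Boolean queries they can answer in polynomially many steps, when the dependencies may be rewritten freely using auxiliary relations. Throughout, tgd's are constant-free, and inputs are instances of a source schema.

We prove that if all branches of the standard chase have polynomial length, then the query has bounded treewidth duality. For the complement of a finite-template constraint satisfaction problem, such a chase therefore exists only if a Datalog program does. Every set of tgd's that detects unsolvable linear systems modulo 2 has branches of length $2^{\Omega(n)}$ on inputs with $n$ elements.

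We then construct a set of tgd's whose Datalog-first branches all have polynomial length, although *every* set of tgd's for the same query has standard branches of length $2^{n^{1/3-o(1)}}$. This confirms the conjecture of Krötzsch, Marx and Rudolph that the Datalog-first strategy is computationally more efficient. We also prove a superpolynomial lower bound for their own example. Finally, under a nondeterministic hardness assumption for the clique problem, the core chase cannot answer our query with instances of polynomial size.

**Keywords:** chase, tuple generating dependencies, Datalog, treewidth, lower bounds

## 1. Introduction

The chase repairs a database that violates a set of dependencies, and it underlies much of data exchange and of query answering under ontologies. The dependencies considered here are tgd's

$$\forall \bar x,\bar y\,\big(\alpha(\bar x,\bar y)\rightarrow\exists\bar z\,\beta(\bar x,\bar z)\big).$$

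A chase step finds a match of the body $\alpha$ and adds a copy of the head $\beta$, with fresh nulls for $\bar z$. The variants of the chase differ in how hard they try to avoid redundant nulls.

Grahne and Onet [GO13] arranged the main variants in a strict hierarchy of termination classes,

$$\mathsf{CT}^{\sf obl}_{\forall\forall}\subset\mathsf{CT}^{\sf sobl}_{\forall\forall}\subset\mathsf{CT}^{\sf std}_{\forall\forall}\subset\mathsf{CT}^{\sf std}_{\forall\exists}\subset\mathsf{CT}^{\sf core}_{\forall\forall}.$$

They also observed that the usual criteria for termination of the standard chase already make the cheaper semi-oblivious chase stop in polynomially many steps, and they asked what accounts for this. Their observation leads to a basic question: if the chase has to run in polynomial time, what do the more expensive variants gain?

The hierarchy does not answer this, since a set of tgd's that separates two classes may have a harmless reformulation. Indeed, if only termination is required, the three largest classes express the same queries [BCK+21]. An answer needs lower bounds that hold for *all* sets of tgd's expressing a query. To our knowledge, no such bound was known for the standard chase and a polynomial-time query.

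Krötzsch, Marx and Rudolph [KMR19] raised a concrete form of the problem. The *Datalog-first* strategy fires a tgd with existential variables only when all full tgd's are satisfied. They showed that it answers a non-Datalog query of Dawar and Kreutzer in polynomially many steps, and conjectured that it is computationally more efficient than the unrestricted standard chase. Later work separated the two as termination classes [CLMT22], gave termination criteria for Datalog-first [HK24], and settled the degree of undecidability of standard chase termination [CGLT25]. These results do not bound the cost of all rewritings of a query.

We prove such bounds. In the following table, *bounded width* means bounded treewidth duality, and $Q^*$ is a query constructed in this paper.

| Polynomially bounded chase | Queries it can express |
|---|---|
| oblivious, semi-oblivious | exactly Datalog (known) |
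| standard, all branches | only queries of bounded width, and not the Dawar–Kreutzer query |
| standard, all Datalog-first branches | include $Q^*$, which has unbounded width |
| core | only queries of bounded width, under a hardness assumption for clique |

The second row supports the preference of [GO13] for the cheap variants. On constraint satisfaction problems with a finite template, a standard chase that is polynomial on all branches can always be replaced by an oblivious one. The third row shows that control over the order of the steps gives real power. Our main result is that for $Q^*$ the gap is exponential, without any complexity assumption. The last row shows that polynomial bounds conditionally break the hierarchy: the core chase terminates whenever any variant does, yet it cannot match a standard chase with one priority rule.

### Paper outline

Section 2 gives the definitions and recalls earlier results. Section 3 develops a method for constructing long branches of the standard chase, and applies it to queries of large width and to the Dawar–Kreutzer query. Section 4 proves the exponential gap. Section 5 treats the core chase, and Section 6 concludes. Two combinatorial lemmas are proved in the Appendix.

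## 2. Preliminaries

**Instances and homomorphisms.** An *instance* $I$ is a set of relational atoms, finite unless stated otherwise. Its set of elements is $\mathit{dom}(I)$. We write $I\to J$ if there is a homomorphism from $I$ to $J$. Homomorphisms may move all elements unless we say otherwise. The treewidth of an instance is that of its Gaifman graph. We write $[N]=\{1,\dots,N\}$, and logarithms are binary.

**Tgd's and the chase.** Sets $\Sigma$ of tgd's are finite and contain no constants. We let $b\ge1$ bound the number of variables in each tgd of $\Sigma$. A tgd without existential variables is *full*.

A *trigger* on $I$ is a pair $\tau=(\xi,h)$, where $h$ maps the body of $\xi\in\Sigma$ into $I$. It is *satisfied* if $h$ extends to a map of the head into $I$, and *active* otherwise. For a map $f$ we write $f\tau=(\xi,f\circ h)$.

A *standard chase sequence*, or *branch*, fires one active trigger at each step. It is *Datalog-first* if it fires non-full tgd's only on instances that satisfy all full tgd's. A step of the *core chase* [DNR08] fires all active triggers in parallel and then takes the core.

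**Queries and their cost.** Fix a *source schema*. A *query* $Q$ is a class of source instances. A set $\Sigma$, which may use further relation symbols, including a nullary symbol $\mathit{Goal}$, *expresses* $Q$ if for every source instance $I$

$$I\in Q\iff\text{every model of }\Sigma\text{ that contains }I\text{ contains }\mathit{Goal}.$$

Such a query is closed under homomorphisms.

Let $\mathit{len}_\Sigma(n)\in\mathbb N\cup\{\infty\}$ be the supremum of the lengths of standard chase sequences on source instances with at most $n$ elements. Our lower bounds construct finite sequences. Every finite sequence extends to a fair one, so the bounds hold whether or not fairness is required.

**Width.** For $A\in Q$, the *width* $\mathit{wd}_Q(A)$ is the least $w$ such that $T\to A$ for some $T\in Q$ of treewidth less than $w$. The query has *bounded width* if $\mathit{wd}_Q$ is bounded.

Let $A$ be a possibly infinite instance. A *$w$-strategy* on $A$ is a nonempty family $\mathcal H$ of finite partial maps on $\mathit{dom}(A)$ with two properties. It is closed under restriction, and each member extends within $\mathcal H$ to every superset of its domain of size at most $w$. It is a strategy *into* $I$ if each member sends the atoms of $A$ over its domain to atoms of $I$. These are the winning strategies of the existential pebble game [DKV02].

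The *$w$-unravelling* $U$ of $A$ is built as follows. For every finite sequence $X_1,\dots,X_i$ of sets of at most $w$ elements, take a copy of the subinstance induced on $X_i$. Glue it along $X_{i-1}\cap X_i$ to the copy for $X_1,\dots,X_{i-1}$. Then $U\to A$, and all finite subinstances of $U$ have treewidth less than $w$. The copying maps and their restrictions form a $w$-strategy from $A$ into $U$.

**Earlier results.** The query $\mathit{DK}$ concerns directed graphs with a source and a target, marked by unary relations. It holds if there is a directed cycle, or a path from source to target of length $\ell_a=2^{2^{a^2}}$ for some $a\in\mathbb N$.

**Theorem 1.**

1. *Sets of tgd's with a terminating semi-oblivious chase express exactly the Datalog queries* [Mar09, ZZY15, KMR19].
2. *Every decidable query that is closed under homomorphisms is expressed by a set of tgd's all of whose fair standard chase sequences terminate* [BCK+21].
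3. *The query $\mathit{DK}$ is not expressible in Datalog* [DK08]. *It is expressed by a set of tgd's whose Datalog-first sequences on source instances have polynomial length* [KMR19].

## 3. Long branches of the standard chase

To make a branch long, we fire each trigger together with all its symmetric images before doing anything else. The obstacle is that these images may satisfy one another. We therefore first reduce each head to a part that cannot be made redundant in this way. The reduction is related to the use of blocks in core computation [FKP05].

### 3.1 Symmetric derivations

Fix $\Sigma$, a possibly infinite source instance $\mathbb A$, and a group $G$ of automorphisms of $\mathbb A$. A finite set $X\subseteq \mathit{dom}(\mathbb A)$ is *rigid* if every $g\in G$ that maps a subset of $X$ onto itself fixes that subset pointwise.

We use *terms* built from the elements of $\mathbb A$ with function symbols, possibly nullary. A term that starts with a function symbol is *compound*. The *support* of a term or of a set of atoms is the set of elements of $\mathbb A$ occurring in it. A partial map $\lambda$ acts by substitution on everything whose support lies in its domain. For a set $D$ of atoms and a family $\mathcal H$ of partial maps, put

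$$D[\mathcal H]=\{\lambda(\alpha):\alpha\in D,\ \lambda\in\mathcal H\text{ is defined on the support of }\alpha\}.$$

We call $\mathcal H$ *invariant* if it is closed under restriction and under $\lambda\mapsto\lambda g$ for $g\in G$.

Let $D$ be a $G$-invariant set of atoms over terms, and call its elements *old*. Let $\tau=(\xi,h)$ be an active trigger on $D$. Its *bag* $X$ is the support of the image of the body. Assume that $X$ is rigid.

Apply $h$ to the head of $\xi$, leaving the existential variables in place. Let $F_0$ be the set of resulting atoms without variables. A *piece* is any nonempty set $B$ of the remaining atoms that is connected through shared variables. Let $v(B)$ be its number of variables, and let $\bar u_B$ list its old arguments. Obtain $B^*$ by replacing each variable $z$ with $f_{B,z}(\bar u_B)$, where $f_{B,z}$ is a new function symbol. For a set $\mathcal B$ of pieces, put

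$$D(\mathcal B)=D\cup\bigcup_{g\in G}g\Big(F_0\cup\bigcup_{B\in\mathcal B}B^*\Big).$$

The sets $g(B^*)$ are the *copies* of $B$. Each new term belongs to exactly one copy, and that copy contains all atoms in which the term occurs.

The trigger $\tau$ is satisfied in $D(\mathcal B)$ when $\mathcal B$ consists of the maximal pieces. Let $L$ exceed the total number of pieces. Among all $\mathcal B$ for which $\tau$ is satisfied in $D(\mathcal B)$, choose one of least weight $\sum_{B\in\mathcal B}L^{v(B)}$. The passage from $D$ to $D'=D(\mathcal B)$ is a *symmetric step*. A *symmetric derivation* is a sequence $\mathbb A=D_0,D_1,\dots$ of symmetric steps.

**Lemma 1.** *Let $C$ be a copy of $B\in\mathcal B$, and let $\varphi:C\to D'$ be a homomorphism that fixes the old terms. Then $\varphi$ permutes the new terms of $C$.*

*Proof:* By symmetry, assume $C=B^*$.

Suppose first that the image of $\varphi$ contains all new terms of some copy $C'=g(B^*)$. Then $\varphi$ is a bijection between the new terms of $C$ and those of $C'$. It therefore maps the atoms of $C$ injectively into $C'$, and hence onto $C'$. So $C$ and $C'$ have the same old terms, and thus the same support. By rigidity $g$ fixes this support pointwise. Hence $C'=C$, and the claim holds.

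Otherwise, for every copy $C'$ of $B$, the set $\varphi(C)\cap C'$ splits into connected parts that correspond to pieces with fewer than $v(B)$ variables. Obtain $\mathcal B'$ from $\mathcal B$ by replacing $B$ with all pieces that have fewer variables. A part of $g(B^*)$ that corresponds to a piece $B_1$ maps to $g(B_1^*)$, and different parts share no new term. So $\varphi(C)$, and therefore $C$, maps into $D(\mathcal B')$ with the old terms fixed. By symmetry this holds for every copy of $B$, and hence for all of $D'$. Thus $\tau$ is satisfied in $D(\mathcal B')$. But $\mathcal B'$ has smaller weight than $\mathcal B$, a contradiction. ∎

The next lemma transfers a symmetric step to any instance in which the images of its trigger are satisfied.

**Lemma 2.** *Consider a symmetric step from $D$ to $D'$ with trigger $\tau$ and bag $X$. Let $\mathcal H'\subseteq\mathcal H$ be invariant families such that every member of $\mathcal H'$ with domain inside $X$ extends to a member of $\mathcal H$ with domain $X$. Let $\theta:D[\mathcal H]\to K$ be a homomorphism such that $\theta\lambda\tau$ is satisfied in $K$ for every $\lambda\in\mathcal H$ with domain $X$. Then some homomorphism $D'[\mathcal H']\to K$ agrees with $\theta$ on the old terms.*

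*Proof:* By invariance, $D'[\mathcal H']$ consists of $D[\mathcal H']$, of atoms $\lambda(\alpha)$ with $\alpha\in F_0$, and of whole sets $\lambda(B^*)$. Here $\lambda\in\mathcal H'$ has its domain inside $X$.

In each case extend $\lambda$ to $X$ within $\mathcal H$. Since $\theta\lambda\tau$ is satisfied, we have $\theta\lambda(\alpha)\in K$, and the witnesses of this trigger provide images for the new terms of $\lambda(B^*)$. Two sets of the form $\lambda(B^*)$ are equal or share no new term. So one choice for each such set defines the homomorphism. ∎

Call an invariant $m$-strategy $\mathcal H$ *locally invertible* if it has finitely many values and satisfies the following condition. For every set $Y$ of at most $m$ values there is an injection $\kappa:Y\to \mathit{dom}(\mathbb A)$ such that, for each $\lambda\in\mathcal H$ with image in $Y$, the map $\kappa\lambda$ is a restriction of an element of $G$. For a $G$-invariant set $D$, the map $\kappa$ then sends the atoms of $D[\mathcal H]$ built over $Y$ to atoms of $D$.

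Along such a strategy, the standard chase can replay a symmetric derivation.

**Lemma 3.** *Let $D_0,\dots,D_j$ be a symmetric derivation whose bags have at most $w$ elements, where $w\ge1$. Let $\mathcal H$ be a locally invertible $bw$-strategy. Then some standard chase sequence on $\mathbb A[\mathcal H]$ has at least $j$ steps and creates at least as many nulls as there are compound elements in $D_j[\mathcal H]$.*

*Proof:* We construct instances $K_0,\dots,K_j$ along one standard chase sequence, together with homomorphisms

$$\iota:D_i[\mathcal H]\to K_i,\qquad p:K_i\to D_i[\mathcal H],\qquad p\iota=\mathrm{id}.$$

Both maps will be the identity on $K_0=\mathbb A[\mathcal H]$. This gives the claim about nulls. Note that all $D_i[\mathcal H]$ are finite. Every term has a support of size at most $w$, so the values of the variables of one tgd have a joint support of size at most $bw$.

Let the step from $D_i$ to $D_{i+1}$ have trigger $\tau$ and bag $X$. Consider the triggers $\iota\lambda\tau$ for $\lambda\in\mathcal H$ with domain $X$. There are finitely many of them, and at least one.

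All of them are active on $K_i$. Otherwise, applying $p$ shows that some $\lambda\tau$ is satisfied in $D_i[\mathcal H]$. Applying $\kappa$ to this trigger and its witnesses shows that some $g\tau$ is satisfied in $D_i$. Then $\tau$ is satisfied in $D_i$, which is false.

Go through these triggers in any order, and fire those that are still active at their turn. This takes at least one step. Let $K_{i+1}$ be the result. By Lemma 2, $\iota$ extends to $\iota':D_{i+1}[\mathcal H]\to K_{i+1}$.

To extend $p$, fix witnesses for $\tau$ in $D_{i+1}$. For each fired trigger $\iota\lambda\tau$, extend $\lambda$ to the supports of these witnesses, and send the fresh nulls to the $\lambda$-images of the witnesses. This defines $p':K_{i+1}\to D_{i+1}[\mathcal H]$.

The endomorphism $f=p'\iota'$ fixes the old terms. Take a set $\lambda(B^*)$, and choose $\kappa$ for the values occurring in this set and in its $f$-image. There are at most $bw$ such values. Then $\kappa f\kappa^{-1}$ maps the copy $\kappa\lambda(B^*)$ into $D_{i+1}$ and fixes its old terms. By Lemma 1 and the injectivity of $\kappa$, the map $f$ permutes the new terms of $\lambda(B^*)$. So $f$ is a bijective endomorphism of a finite instance, and hence an automorphism. Replacing $\iota'$ by $\iota'f^{-1}$ completes the induction. ∎

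### 3.2 Queries of large width

**Theorem 2.** *Let $\Sigma$ express $Q$, and let $A\in Q$ have $n$ elements and width $w>b$. Then for every $N\ge1$,*

$$\mathit{len}_\Sigma(Nn)\ \ge\ N^{w/b}/b.$$

*In particular, if $\mathit{len}_\Sigma(n)=O(n^c)$ with $c\ge1$, then all members of $Q$ have width at most $bc$.*

*Proof:* Put $r=\lceil w/b\rceil-1$, so that $r\ge1$ and $br<w$. Let $U$ be the $br$-unravelling of $A$. No finite subinstance of $U$ is in $Q$. By compactness, $\Sigma$ has a model $K\supseteq U$ without $\mathit{Goal}$.

Let $G$ be the group of permutations of $\mathit{dom}(A)\times[N]$ that preserve the first coordinate. Identify $A$ with its copy on $\mathit{dom}(A)\times\{1\}$, and put $\mathbb A=\bigcup_{g\in G}g(A)$. Let $\pi(a,i)=(a,1)$. Every set on which $\pi$ is injective is rigid, and on such a set $\pi$ agrees with an element of $G$.

Build a symmetric derivation using only triggers whose bags lie in $\mathit{dom}(A)$, always choosing an oldest active one. The map $\pi$ is injective on the support of every atom, so $\pi(D_i)\subseteq D_i$. Every trigger on $\bigcup_i\pi(D_i)$ is eventually satisfied in some $D_i$, and hence in $\pi(D_i)$. So this union is a model of $\Sigma$ containing $A$, and $\mathit{Goal}\in D_j$ for some $j$.

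Suppose that all terms of $D_j$ have supports of size at most $r$. Then all bags used so far have at most $br$ elements. Composing $\pi$ with the strategy from $A$ into $U$ gives an invariant $br$-strategy $\mathcal H$ with $D_0[\mathcal H]\subseteq K$. Repeated use of Lemma 2 gives $D_j[\mathcal H]\to K$. Thus $\mathit{Goal}\in K$, a contradiction.

Hence there is a first $D_i$ containing a term whose support has at least $r+1$ elements. This term has at least $N^{r+1}$ distinct images under $G$. Apply Lemma 3 to the family of all restrictions of elements of $G$, which is locally invertible with $\kappa=\mathrm{id}$. We obtain a standard chase sequence on $\mathbb A$ that creates at least $N^{r+1}\ge N^{w/b}$ nulls. Each step creates at most $b$ of them. The last claim follows by letting $N$ grow. ∎

For a finite instance $T$, let $\neg\mathrm{CSP}(T)$ be the class of instances with no homomorphism to $T$. This query has bounded width if and only if it is expressible in Datalog [FV98]. A Datalog program is a set of full tgd's, so all its chase sequences, oblivious ones included, have polynomial length. This gives the following.

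**Corollary 1.** *Some $\Sigma$ with polynomially bounded $\mathit{len}_\Sigma$ expresses $\neg\mathrm{CSP}(T)$ if and only if some Datalog program does.*

One such query is $\mathit{LIN}$, the unsolvability of systems of equations $x+y+z=0$ and $x+y+z=1$ modulo 2. It is decidable in polynomial time.

The Tseitin systems of cubic expanders are unsolvable. Yet such a system with $n$ variables has an $\Omega(n)$-strategy into the two-element template [BW01, AD08]. If there is a $w$-strategy from $A$ into $T$, then every instance of treewidth less than $w$ that maps to $A$ also maps to $T$ [DKV02]. So these systems have width $\Omega(n)$, and we can apply Theorem 2 with $N=2$.

**Corollary 2.** *If $\Sigma$ expresses $\mathit{LIN}$, then $\mathit{len}_\Sigma(n)\ge2^{\Omega(n)}$.*

### 3.3 The Dawar–Kreutzer query

The query $\mathit{DK}$ has bounded width, so Theorem 2 says nothing about it. Its difficulty for the standard chase is that a branch can avoid noticing a cycle. We show this using a finite graph that looks locally like a dense order.

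**Lemma 4.** *For every $m$ there are a finite directed graph $H$ without directed cycles of length at most $m$ and an $m$-strategy from $(\mathbb Q,<)$ into $H$.*

The proof is in the Appendix.

**Theorem 3.** *If $\Sigma$ expresses $\mathit{DK}$, then $\mathit{len}_\Sigma$ is not bounded by a polynomial. This remains true if only inputs with exactly one source and one target are considered.*

*Proof:* Suppose $\mathit{len}_\Sigma(n)\le\gamma n^c$ for an integer $c\ge1$. Put $w=b(c+2)$. Take $H$ and a strategy $\mathcal F$ from Lemma 4 with $m=bw$. A union of strategies is a strategy, so we may assume that $\mathcal F$ is closed under precomposition with order automorphisms.

*The instance.* Let $a$ be large and put $q=3^{a+2}$. Recall that 2 is a primitive root modulo every power of 3. So $\ell_i\equiv\ell_a\pmod q$ implies $2^{i^2}\equiv2^{a^2}\pmod{3^{a+1}}$, which implies $i^2\equiv a^2\pmod{3^a}$. As $a^2<3^a$, this is impossible for $i<a$.

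Choose a colouring $\chi:\mathbb Q\to\mathbb Z_q$ in which every colour is dense. The graph $\mathbb A$ has source $s$, target $t$, and the rationals as its other vertices. Its edges are

- $(x,y)$, whenever $x<y$ and $\chi(y)=\chi(x)+1$;
- $(s,x)$, whenever $\chi(x)=1$;
- $(x,t)$, whenever $\chi(x)=\ell_a-1$.

It contains an $s$–$t$ path of length $\ell_a$. Let $G$ be the group of order automorphisms that preserve colours, extended to fix $s$ and $t$. All finite sets are rigid. By back-and-forth, every finite partial map of the rationals that preserves order and colours extends to an element of $G$.

*The derivation is short.* Let $\mathcal H_N$ consist of the finite partial maps that fix $s$ and $t$ where defined, and that act on rationals by

$$x\mapsto(\chi(x),\varphi(x),\nu(x)),$$

where $\varphi\in\mathcal F$ and $\nu$ is an arbitrary map into $[N]$. This is an invariant $bw$-strategy with at most $q|H|N+2$ values.

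It is locally invertible. On any set of at most $bw$ triples, the edges of $H$ between the middle coordinates define an acyclic relation. Let $\kappa$ place the triples at rationals of their respective colours, in an order that extends this relation.

Build a symmetric derivation for as long as there is an active trigger. Suppose some step is the first to create a term whose support has more than $c+2$ elements. All bags up to that step have at most $w$ elements. The term contains at least $c+1$ rationals, so it has at least $N^{c+1}$ images under $\mathcal H_N$. Lemma 3 then gives $N^{c+1}/b\le\gamma(q|H|N+2)^c$ for all $N$, which is false.

Hence all bags have at most $w$ elements. By Lemma 3 with $N=1$, the derivation stops after

$$j\le\gamma(q|H|+2)^c=2^{O(a)}$$

steps. Its last instance $D_j$ is a model of $\Sigma$ containing $\mathbb A$, so $\mathit{Goal}\in D_j$.

*The derivation is long.* Put $L=(w+1)^j$. Define a finite graph $I$ in the same way as $\mathbb A$, with inner vertices $\mathbb Z_q\times[L-1]$. The first coordinate is the colour, and the second coordinates are compared by $<$.

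For $0\le i\le j$, let $\mathcal G_i$ consist of the finite partial maps that fix $s$ and $t$ where defined and send a rational $x$ to a vertex $(\chi(x),y(x))$ of $I$. We require that $y$ is increasing, and that its values, together with $0$ and $L$, are at pairwise distance at least $(w+1)^i$.

These families are invariant and contain the empty map. Every member of $\mathcal G_{i+1}$ extends to any $w$ further points within $\mathcal G_i$. Moreover $D_0[\mathcal G_0]\subseteq I$. For every model $K\supseteq I$ of $\Sigma$, Lemma 2 therefore gives $D_i[\mathcal G_i]\to K$ for $i=0,\dots,j$. So $\mathit{Goal}\in K$, and hence $I\in\mathit{DK}$.

The graph $I$ is acyclic. Its $s$–$t$ paths have lengths at most $L$ and congruent to $\ell_a$ modulo $q$. Hence $\ell_a\le L$, that is, $2^{a^2}\le j\log(w+1)$. For large $a$ this contradicts $j\le2^{O(a)}$. ∎

## 4. An exponential gap

Theorems 1 and 3 give a superpolynomial gap between Datalog-first and arbitrary branches. We now show that the gap can be exponential, and that Datalog-first escapes the width bound of Theorem 2.

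**Theorem 4.** *There is a set $\Sigma^*$ of tgd's, expressing a query $Q^*$ over a source schema of unary and binary relations, such that:*

1. *All Datalog-first chase sequences with $\Sigma^*$ on source instances have polynomial length. In particular, $Q^*$ is in* PTIME.
2. *The query $Q^*$ has unbounded width, and every $\Sigma$ that expresses it satisfies $\mathit{len}_\Sigma(n)\ge2^{n^{1/3-o(1)}}$.*

The starting point is the family of hypergraphs of Grohe and Marx [GM14] with small fractional edge covers and large hypertree width. If every attribute of a join occurs in almost all of its relations, then the result is not much larger than one relation [AGM13]. It can be computed one attribute at a time [NPRR18].

We nest such joins along a tree, using connected components as attribute values. Datalog-first recognizes equal components before it creates a null for them, whereas an arbitrary branch need not. The main difficulty is that components keep merging while the chase runs, so the usual bound on the size of a join does not apply. Lemma 6 replaces it.

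### 4.1 The dependencies

**The tree.** For $d\ge2$ put $k=3d^3$ and $J=k^{d-1}$. Number the nodes of the complete $k$-ary tree of height $d$ by $0,\dots,n_d$ in breadth-first order. Then $k^d\le n_d<2k^d$.

For an inner node $g$ and $0\le i<J$, write $i$ with $d-1$ digits in base $k$. Let $S_{g,i}$ consist of the children $kg+1+y$ of $g$ for which $y$ is not among these digits. We use two properties.

- **(S1)** Every $S_{g,i}$ omits at most $d-1$ children of $g$.
- **(S2)** Every set of at most $d-1$ children of $g$ is disjoint from some $S_{g,i}$.

**Numbers.** The source schema has unary symbols $\mathit{First}$ and $\mathit{Last}$, and binary symbols $P$ and $E$. As in [KMR19], a chain of nulls measures the lengths of paths:

$$\begin{aligned}
\mathit{First}(x)&\to\exists i\,\mathit{Zero}(i)\\
\mathit{First}(x),\mathit{Zero}(i)&\to \mathit{Dist}(x,i)\\
\mathit{Dist}(x,i),P(x,y)&\to\exists j\,\mathit{Succ}(i,j)\\
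\mathit{Dist}(x,i),P(x,y),\mathit{Succ}(i,j)&\to \mathit{Dist}(y,j)\\
\mathit{Dist}(x,n),\mathit{Last}(x)&\to \mathit{Act}(n).
\end{aligned}$$

Suppose $P$ is acyclic and the input has $N$ elements. The standard chase then creates a single chain of at most $N$ nulls, which we identify with $0,1,2,\dots$.

On an initial segment of the numbers with zero, successor and a given maximum, Datalog defines every relation that is computable in time polynomial in that maximum [Pap85]. For each $n$ with $\mathit{Act}(n)$, full tgd's can therefore compute tables describing the tree with $n_d=n$. The tables list the leaves, the inner nodes, the child relation, the number $J$ and the sets $S_{g,i}$, together with their complements. They are empty if $n$ is not of the form $n_d$.

**Objects.** The following rules are applied separately for each such $n$. Their new relations carry $n$ as an additional argument, which we suppress. A bold letter $\mathbf u=(c,u)$ stands for two arguments. It is called an *object at node $c$* if $\mathit{Obj}(\mathbf u)$ holds.

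1. $c$ is a leaf, $\mathit{Dist}(x,c)\to \mathit{Obj}(c,x)$.
2. $c,c'$ are leaves, $\mathit{Obj}(c,x),\mathit{Obj}(c',x'),E(x,x')\to \mathit{Link}((c,x),(c',x'))$.
3. $\mathit{Same}(g,i,\cdot,\cdot)$ is the equivalence relation on the objects at nodes of $S_{g,i}$ that is generated by the links between these objects.
4. $g$ is an inner node $\to \mathit{Pre}(g,0,g)$.
5. $\mathit{Pre}(g,j,z),\ j<J,\ \mathit{Same}(g,j,\mathbf v,\mathbf v),\ \Phi(g,j,z,\mathbf v)\to\exists z'\,\mathit{Ext}(g,j,z,\mathbf v,z')$.
6. $\mathit{Ext}(g,j,z,\mathbf v,z')\to \mathit{Pre}(g,j+1,z'),\mathit{Val}(g,z',j,\mathbf v)$.
7. $\mathit{Ext}(g,j,z,\mathbf v,z'),\mathit{Val}(g,z,i,\mathbf u)\to \mathit{Val}(g,z',i,\mathbf u)$.
8. $\mathit{Val}(g,z,i,\mathbf u),\mathit{Same}(g,i,\mathbf u,\mathbf v)\to \mathit{Val}(g,z,i,\mathbf v)$.
9. $\mathit{Pre}(g,j,z),\mathit{Pre}(g,j+1,z'),\mathit{Val}(g,z',j,\mathbf v),\ \forall i<j\ \exists\mathbf u\,\big(\mathit{Val}(g,z,i,\mathbf u)\wedge \mathit{Val}(g,z',i,\mathbf u)\big)\to \mathit{Ext}(g,j,z,\mathbf v,z')$.
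10. $\mathit{Pre}(g,J,z)\to \mathit{Obj}(g,z)$.
11. $\mathit{Pre}(g,J,z),\mathit{Pre}(g',J,z'),\ \forall i,i'<J\ \exists\mathbf u,\mathbf u'\,\big(\mathit{Val}(g,z,i,\mathbf u)\wedge \mathit{Val}(g',z',i',\mathbf u')\wedge \mathit{Link}(\mathbf u,\mathbf u')\big)\to \mathit{Link}((g,z),(g',z'))$.
12. $\mathit{Obj}(0,z)\to\mathit{Goal}$.

The condition $\Phi(g,j,z,\mathbf v)$ says that for every child $c$ of $g$ there is an object $\mathbf u_c$ at $c$ such that

- $\mathit{Val}(g,z,i,\mathbf u_c)$ holds for all $i<j$ with $c\in S_{g,i}$, and
- $\mathit{Same}(g,j,\mathbf u_c,\mathbf v)$ holds if $c\in S_{g,j}$.

Since the complements of the tables are available, all these bodies are positive. Their universal quantifiers range over initial segments of the numbers. A condition $\forall i<j\,\psi(i)$ is computed by the rules $\mathit{All}(0)$ and $\mathit{All}(i),\psi(i)\to \mathit{All}(i+1)$, with the other free variables as parameters. So the list abbreviates a finite set of tgd's, of which only rule 5 is not full.

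**Stopping.** Add full tgd's that compute the transitive closure of $P$ and derive $\mathit{Goal}$ if $P$ has a cycle. Call the set obtained so far $\Sigma^-$.

The set $\Sigma^*$ additionally uses the saturation device of [GO13]. Full tgd's collect all elements in a unary relation and, once $\mathit{Goal}$ holds, fill $\mathit{Zero}$, $\mathit{Succ}$ and $\mathit{Ext}$ with all tuples of elements. Saturation requires $\mathit{Goal}$, so $\Sigma^-$ and $\Sigma^*$ express the same query. This query is $Q^*$.

### 4.2 Datalog-first branches are short

Consider a Datalog-first sequence with $\Sigma^-$ on a source instance with $N$ elements in which $P$ is acyclic. Call an instance of the sequence *closed* if it satisfies all full tgd's. Fix $n=n_d$.

For an inner node $g$, the number $g$ is the *prefix of length* 0 at $g$. A null $z'$ created by rule 5 from $(g,j,z,\mathbf v)$ is a *prefix of length* $j+1$ at $g$. Its list of *representatives* is that of $z$ followed by $\mathbf v$, indexed from 0.

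At any moment, let $\equiv_{g,i}$ be the equivalence relation generated by the current links between objects at nodes of $S_{g,i}$. Let $z[i]$ be the $\equiv_{g,i}$-class of the $i$th representative of $z$. These classes can only grow as the chase proceeds.

**Lemma 5.** *At every moment the following implications hold. In closed instances their converses hold as well.*

- $\mathit{Same}(g,i,\mathbf u,\mathbf v)$ *implies* $\mathbf u\equiv_{g,i}\mathbf v$.
- $\mathit{Pre}(g,j,z)$ *implies that $z$ is a prefix of length $j$ at $g$.*
- $\mathit{Val}(g,z,i,\mathbf u)$ *implies that $z$ is a prefix at $g$ of length greater than $i$, and $\mathbf u\in z[i]$.*
- $\mathit{Ext}(g,j,z,\mathbf v,z')$ *implies that $z,z'$ are prefixes at $g$ of lengths $j,j+1$, that $z[i]=z'[i]$ for $i<j$, and that $\mathbf v\in z'[j]$.*

*Proof:* The right-hand sides remain true when classes grow, so it suffices to check each atom when it is added. Rules 3–5 preserve the implications by definition, and rules 6–8 by the induction hypothesis. In rule 9, the classes $z[i]$ and $z'[i]$ share an object and are therefore equal.

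In a closed instance, rule 3 has computed $\equiv_{g,i}$. Rules 4, 6 and 7 have recorded every prefix with its representatives, and rule 8 has added their classes. Rule 9 then gives the converse for $\mathit{Ext}$. ∎

When a prefix $z$ of length $j+1$ is created, fix objects $\mathbf u_c$ that make $\Phi$ true, and call them the *witnesses* of $z$. From that moment on,

$$\mathbf u_c\in z[i]\qquad\text{whenever }i\le j\text{ and }c\in S_{g,i}.\tag{1}$$

We count prefixes through their tuples of witnesses. Let $e_1,\dots,e_M$ be a sequence of $k$-tuples. For $C\subseteq[k]$ and $t\le M$, consider the graph on $[t]$ in which two indices are adjacent if their tuples agree in some coordinate of $C$. Let $K_C(t)$ be the component of $t$ in this graph.

**Lemma 6.** *Let $d\ge2$ and $k=3d^3$, and suppose each coordinate takes at most $V$ values. Suppose that*

$$K_{C_1}(t)\cap\dots\cap K_{C_d}(t)=\{t\}$$

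*for every $t$ and all pairwise disjoint $C_1,\dots,C_d\subseteq[k]$. Then $M\le(4kV)^{d/(d-1)}$.*

The proof is in the Appendix.

**Lemma 7.** *The sequence creates at most $N+N^{15}$ nulls.*

*Proof:* Consider any finite initial part of the sequence, and fix $g$ and $j$. Let $z_1,\dots,z_M$ be the prefixes of length $j+1$ at $g$ in order of creation. Let $e_t$ be the tuple of witnesses of $z_t$, with coordinates indexed by the children of $g$. We verify the hypothesis of Lemma 6.

Suppose that $s<t$ lies in all $K_{C_l}(t)$, where the $C_l$ are pairwise disjoint. Let $z_t$ be created from $(g,j,z,\mathbf v)$. Evaluate all classes, including those of the representatives of $z_t$, in the instance just before this step. That instance is closed, because the sequence is Datalog-first.

Let $i\le j$. By (S1), some $C_l$ is contained in $S_{g,i}$. If two of $e_1,\dots,e_t$ agree in a coordinate of $C_l$, then by (1) the $i$th classes of their prefixes intersect, and so coincide. Following a path from $s$ to $t$, we obtain $z_s[i]=z_t[i]$.

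This holds for all $i\le j$. By Lemma 5, the atom $\mathit{Ext}(g,j,z,\mathbf v,z_s)$ is already present. So the trigger that creates $z_t$ is not active, a contradiction.

Put $\rho=d/(d-1)$, $V_0=N$ and $V_{h+1}=(4kV_h)^\rho$. A leaf has at most $V_0$ objects. By Lemma 6 and induction, a node of height $h\ge1$ has at most $V_h$ prefixes of each length, and hence at most $V_h$ objects. If the tree is used at all, then $k^d\le n_d<N$. Since $\rho^d\le4$,

$$V_h\le\big((4k)^hN\big)^{\rho^h}\le\big(k^{2d}N\big)^4\le N^{12}\qquad(h\le d).$$

There are at most $N^3$ choices of $(n,g,j)$, and at most $N$ numbers. ∎

Every step adds an atom, and the schema is fixed. So the sequence has polynomial length.

*Proof of Theorem 4, part 1:* If an instance contains $\mathit{Goal}$ and satisfies the full tgd's of $\Sigma^*$, then it satisfies all of $\Sigma^*$. So a Datalog-first sequence creates nulls only while $\mathit{Goal}$ is absent. If $P$ has a cycle, it creates none. Otherwise no saturation has taken place before any creation of a null, and Lemma 7 applies. In both cases the number of elements is polynomial, and hence so is the number of steps. ∎

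### 4.3 The query has large width

Let $A_d$ have elements $a_0,\dots,a_{n_d}$. Its atoms are $\mathit{First}(a_0)$, $\mathit{Last}(a_{n_d})$, all $P(a_i,a_{i+1})$ and all $E(a_i,a_j)$.

**Lemma 8.** $A_d\in Q^*$.

*Proof:* Consider the result of a complete Datalog-first sequence with $\Sigma^-$ on $A_d$. By induction on the height, we find an object $\mathbf o_g$ at each node $g$, such that the objects chosen at equal heights are all linked. At a leaf $c$ take $(c,a_c)$.

Let $g$ be an inner node. We claim that for each $j\le J$ there is a prefix $z$ of length $j$ with $\mathbf o_c\in z[i]$ for all $i<j$ and $c\in S_{g,i}$. This is trivial for $j=0$. Given such a $z$ with $j<J$, let $\mathbf v=\mathbf o_c$ for some $c\in S_{g,j}$. The objects chosen at the children are linked to each other, so they make $\Phi$ true. Rule 5 is satisfied, and by Lemma 5 it provides the next prefix.

The prefix of length $J$ gives $\mathbf o_g$, and rule 11 gives the required links. Finally, rule 12 derives $\mathit{Goal}$. ∎

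The next proof shows that an object at the root yields a haven in the sense of Seymour and Thomas [ST93].

**Lemma 9.** $\mathit{wd}_{Q^*}(A_d)\ge d^d/2$.

*Proof:* Let $T\in Q^*$, and let $\pi:T\to A_d$ be a homomorphism. Then $P$ is acyclic in $T$. Consider the result of a complete Datalog-first sequence with $\Sigma^-$ on $T$. There $\mathit{Dist}(x,c)$ implies $\pi(x)=a_c$, so $\mathit{Act}$ holds at most for $n_d$. Since $\mathit{Goal}$ is derived, there is an object $\mathbf o$ at the root of this tree. By rules 2 and 11, links join only objects of equal height.

Let $X\subseteq \mathit{dom}(T)$ with $|X|<d^d$. Call a leaf $c$ *hit* if $a_c\in\pi(X)$. Call an inner node *hit* if at least $d$ of its children are hit. A hit node of height $h$ lies above at least $d^h$ hit leaves, so the root is not hit.

To every object $\mathbf u$ at a node that is not hit, we assign a connected component $\mathit{side}_X(\mathbf u)$ of the Gaifman graph of $T$ with $X$ deleted. We do this by induction on the height, ensuring that linked objects at such nodes have the same side.

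For a leaf object $(c,x)$ we have $x\notin X$, and we take the component of $x$. Linked leaf objects are joined by an $E$-atom, so they have the same side.

Now let $(g,z)$ be an object at an inner node that is not hit. Call $i$ *clear* if no node of $S_{g,i}$ is hit. By (S2), a clear index exists. For clear $i$, all members of $z[i]$ have the same side by the induction hypothesis. If $i$ and $i'$ are both clear, (S1) gives a child $c\in S_{g,i}\cap S_{g,i'}$. By (1), the witness $\mathbf u_c$ lies in both $z[i]$ and $z[i']$. So all clear indices give the same side, and we define $\mathit{side}_X(g,z)$ to be that side. If two such objects are linked, rule 11 provides a link between members of clear classes of the two. Hence their sides agree.

Let $X\subseteq X'$ with $|X'|<d^d$. An index that is clear for $X'$ is also clear for $X$. Induction on the height therefore gives

$$\mathit{side}_{X'}(\mathbf o)\subseteq \mathit{side}_X(\mathbf o).\tag{2}$$

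Suppose that $T$ has a tree decomposition whose bags $X_p$ all have fewer than $d^d/2$ elements. The set $\mathit{side}_{X_p}(\mathbf o)$ is connected and avoids $X_p$. So all bags that meet it lie beyond a single neighbour of $p$. Let $p$ point to this neighbour.

A finite tree has more nodes than edges, so two adjacent nodes $p,p'$ point to each other. Their sides are disjoint. By (2), both contain the nonempty set $\mathit{side}_{X_p\cup X_{p'}}(\mathbf o)$, a contradiction. ∎

*Proof of Theorem 4, part 2:* By Lemmas 8 and 9, $Q^*$ has unbounded width. Let $\Sigma$ express $Q^*$. For all large $d$, Theorem 2 with $N=2$ gives

$$\mathit{len}_\Sigma\big(4\cdot3^d d^{3d}\big)\ \ge\ 2^{d^d/(2b)}/b.$$

Given $n$, choose the largest $d$ with $4\cdot3^dd^{3d}\le n$. Then $d^d=n^{1/3-o(1)}$, and the bound follows because $\mathit{len}_\Sigma$ is monotone. ∎

## 5. The core chase

The core chase leaves no choice of trigger, so the method of Section 3 does not apply to it. Our result for this variant is conditional on the following hypothesis.

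> **(NC)** For every $e$ there is a $k$ such that the graphs without a $k$-clique cannot be recognized in nondeterministic time $O(n^e)$.

Hypothesis (NC) holds unless non-3-colourability can be recognized in nondeterministic time $O(2^{\varepsilon n})$ for every $\varepsilon>0$. To see this, split the vertices into $k$ groups and form the compatibility graph of the proper colourings of the groups.

We use the following reduction of Grohe [Gro07, Section 4].

> For every $k$ there is a $w$ with the following property. For every core $A$ of treewidth at least $w$, a graph $\Gamma$ can be transformed in time $O(|\Gamma|^e)$ into an instance $I_\Gamma\to A$, such that $A\to I_\Gamma$ if and only if $\Gamma$ has a $k$-clique. The exponent $e$ depends only on the schema.

Grohe gives the construction for connected cores. For a general core, apply it to a component of largest treewidth and add the other components unchanged.

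**Theorem 5.** *Assume* (NC). *Let $\Sigma$ express $Q$. Suppose that all instances in the core chase sequence on a source instance with $n$ elements have $O(n^c)$ elements. Then $Q$ has bounded width. In particular, $Q$ is neither $Q^*$ nor $\mathit{LIN}$.*

*Proof:* Let $F(I)$ be the result of firing all triggers on $I$ in parallel, whether active or not. If $I\to I'$, then $F(I)\to F(I')$. A core chase step on $I$ yields an instance that is homomorphically equivalent to $F(I)$. So the $m$th instance of the core chase is homomorphically equivalent to $F^m(I)$, where we repeat the last instance if the chase has stopped.

Let $Q_m$ be the class of source instances $I$ with $\mathit{Goal}\in F^m(I)$. Then $Q=\bigcup_mQ_m$. Each $Q_m$ is closed under homomorphisms, and each of its members has a subinstance in $Q_m$ of size bounded in terms of $m$ and $\Sigma$. So there is a finite set $\mathcal A_m$ of cores, with no homomorphisms between distinct members, such that $I\in Q_m$ if and only if some member of $\mathcal A_m$ maps to $I$.

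Suppose $Q$ has unbounded width. Fix $k$, and take $w$ from Grohe's reduction. Some member of $Q$ has width greater than $w$. It receives a homomorphism from some $A\in\mathcal A_m$, and this $A$ has treewidth at least $w$.

A member of $\mathcal A_m$ that maps to $I_\Gamma$ also maps to $A$, and so equals $A$. Therefore $\Gamma$ has no $k$-clique if and only if $I_\Gamma\notin Q_m$.

A certificate for $I_\Gamma\notin Q_m$ consists of instances $I_\Gamma=C_0,C_1,\dots,C_m$ with $\mathit{Goal}\notin C_m$, together with homomorphisms $F(C_i)\to C_{i+1}$. It is sound, because it yields $F^m(I_\Gamma)\to C_m$. If $I_\Gamma\notin Q_m$, the core chase supplies such a certificate of polynomial size.

For fixed $k$, the number $m$ is a constant. The certificate can thus be guessed and checked in polynomial time, with an exponent that depends on $\Sigma$, $c$ and the schema but not on $k$. This contradicts (NC). ∎

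## 6. Conclusions

We have given lower bounds for the standard chase that no rewriting of the dependencies can avoid. If all branches are polynomial, the query has bounded width, and for constraint satisfaction problems with a finite template it is already in Datalog. Giving priority to full tgd's removes this restriction and can save exponentially many steps. Under hypothesis (NC), the core chase is subject to the same restriction as the standard chase with arbitrary order.

Three questions remain. We do not know whether a standard chase that is polynomial on all branches can express any query outside Datalog. We do not know whether (NC) can be removed from Theorem 5. Finally, we have no lower bound for the Datalog-first strategy itself, and $\mathit{LIN}$ is the natural candidate for one.

## Appendix

### Proof of Lemma 4

The construction follows the restricted dualities of Nešetřil and Ossona de Mendez. We use this result of theirs [NO06]: for every $m$ there is a $p$ such that every finite graph of treewidth less than $m$ has a $p$-colouring in which any $m$ or fewer colour classes induce a graph of tree-depth at most $m$. A graph of tree-depth at most $m$ has no path on $2^m$ vertices.

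A vertex of $H$ is a pair $(c,\eta)$. Here $c\in[p]$, and $\eta$ assigns a number in $[2^m]$ to every set $C\subseteq[p]$ with $c\in C$ and $|C|\le m$. There is an edge from $(c,\eta)$ to $(c',\eta')$ if $\eta(C)<\eta'(C)$ for every such $C$ that contains both $c$ and $c'$.

Suppose $H$ has a directed cycle of length at most $m$, and let $C$ be its set of colours. Then $\eta(C)$ increases along every edge of the cycle, which is impossible.

Every finite acyclic directed graph of treewidth less than $m$ maps to $H$. Colour it as above, and send a vertex $x$ of colour $c$ to $(c,\eta)$, where $\eta(C)$ is the largest number of vertices on a directed path that ends in $x$ and uses only colours from $C$.

The $m$-unravelling of $(\mathbb Q,<)$ is acyclic, so all its finite subgraphs map to $H$. Since $H$ is finite, the whole unravelling maps to $H$ by compactness. Composing this map with the strategy into the unravelling gives the required strategy. ∎

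### Proof of Lemma 6

We may assume $M\ge2$. Put $m=3d^2$, so that $k=dm$.

Choose $j\in[m]$ uniformly at random. Then choose uniformly a coordinate $c$ and pairwise disjoint sets $C_1,\dots,C_d\subseteq[k]\setminus\{c\}$, each of size $j-1$. For $t\in[M]$ put

$$p(t)=\prod_{l=1}^d|K_{C_l\cup\{c\}}(t)|,\qquad q(t)=\prod_{l=1}^d|K_{C_l}(t)|.$$

Then $1\le q(t)\le p(t)\le M^d$.

Fix $t$, and let $a_j$ be the average of $\log|K_C(t)|$ over all sets $C$ of size $j$. Given $j$, the sets $C_l$ and $C_l\cup\{c\}$ are uniformly distributed among the sets of their respective sizes. Hence

$$\mathbb E\Big[\log\frac{p(t)}{q(t)}\Big]=\frac dm\sum_{j=1}^m(a_j-a_{j-1})\le\frac{\log M}{3d}.$$

Fix a choice of $c,C_1,\dots,C_d$ for which the average of $\log(p(t)/q(t))$ over $t$ is at most this bound. Put $R=M^{2/(3d)}$, and call $t$ *good* if $p(t)\le R\,q(t)$. By Markov's inequality, at least $M/2$ indices are good.

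Group the good indices $t$ by the $c$th coordinate of $e_t$ and by $\lfloor\log p(t)\rfloor$. There are at most $V(d\log M+1)$ groups. Consider one group, and let $t^*$ be its largest index. For each $t$ in the group, $e_t$ and $e_{t^*}$ agree in coordinate $c$. Therefore

$$\mathit{Box}(t):=\prod_{l=1}^dK_{C_l}(t)\ \subseteq\ \prod_{l=1}^dK_{C_l\cup\{c\}}(t^*).$$

The set on the right has $p(t^*)$ elements, and

$$|\mathit{Box}(t)|=q(t)\ge p(t)/R>p(t^*)/(2R).$$

The boxes are pairwise disjoint. Indeed, suppose $s<t$ and the boxes of $s$ and $t$ intersect. Then $K_{C_l}(s)$ meets $K_{C_l}(t)$ for every $l$. Since $K_{C_l}(s)$ is still connected in the graph on $[t]$, we get $s\in K_{C_l}(t)$ for every $l$. This contradicts the hypothesis.

So each group has at most $2R$ members, and

$$M\le4V(d\log M+1)\,M^{2/(3d)}.$$

Finally, $\log M\le3d\,M^{1/(3d)}$, so

$$d\log M+1\le(3d^2+1)M^{1/(3d)}\le kM^{1/(3d)}.$$

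This gives $M^{1-1/d}\le4kV$, as claimed. ∎
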